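# THE NUMBER OF INTEGRATORS NEEDED BY A LINEAR KIEFER-WOLFOWITZ PROCEDURE

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Sakrison's continuous Kiefer-Wolfowitz procedure [7] addresses the following problem. A stationary process $Y_t(x)$ can be observed at chosen settings of $k$ real parameters, and we want the point $\theta$ at which $M(x)=E\{Y_t(x)\}$ is least. The procedure is a small analog circuit: each parameter is held by one integrator, which receives differences of $Y_t$ through a gain fixed in advance. With a suitable gain the mean square error is of order $1/t$. The constant, however, depends on how well the gain suits the unknown curvature of $M$. Here we ask what is gained by adding integrators one at a time.

We consider circuits with $k+m$ integrators which are linear in the difference signals, have coefficients fixed in advance, and have no preferred origin in parameter space. The problems are smooth and strongly convex, with bounded, weakly dependent noise. We divide the excess $E\{M(X_t)\}-M(\theta)$ by its classical efficient value, take the upper limit in $t$, and then take the worst problem. The best value which a circuit can achieve is as follows.

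| | $m=0$ | $0<m<k$ | $m\ge k$ |
|---|---|---|---|
| Hessian at $\theta$ diagonal | $\infty$ | $k/m$ | $1$ |
| Hessian at $\theta$ arbitrary | $\infty$ | $\infty$ | $1$ |

One extra integrator gives the rate $1/t$ in any dimension, with no knowledge of the curvature. For uncoupled parameters each extra integrator supplies exactly $1/k$ of full efficiency. For coupled parameters $2k$ integrators give full efficiency, while $2k-1$ cannot guarantee any fraction of it. The lower bounds already hold for the filter problem of [7] with squared error.

Efficient procedures are well known. Those of Venter [9] and Wei [10] store an estimate of the curvature. The averaging method of Ruppert [6] and of Polyak and Juditsky [5] stores $2k$ numbers, and the method of Li, Mou, Wainwright and Jordan [3] also stores extra vectors. The last column is therefore not new in substance. For $m=0$ and scalar gains in discrete time, Ge, Kakade, Kidambi and Netrapalli [2] proved a loss of order at least $\kappa/\log\kappa$, where $\kappa$ is the condition number. Our contribution is the middle column, together with the first column for general circuits. It shows that within our class the storage used by averaging cannot be reduced by a single number, even at the price of a constant factor.

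Our class is a continuous, matrix-gain version of the shift-equivariant algorithms of Yarotsky and Velikanov [12]. They count whole auxiliary vectors and study rates under power-law spectra. Bounds on memory measured in bits, such as [8] and [11], concern a different resource.

## 2. Notation and description of the circuits

A prime denotes transposition and $e_1,\dots,e_k$ are the unit vectors. For vectors and matrices we write $\langle A,B\rangle=\operatorname{tr}A'B$ and $\|A\|^2=\langle A,A\rangle$. Given a positive function $c(t)$, let $y_t(x)$ be the vector with components

$$y_{i,t}(x)=\frac{Y_t(x+c(t)e_i)-Y_t(x-c(t)e_i)}{2c(t)}.\tag{1}$$

A *circuit with $m$ extra integrators* has the state $U_t=(X_t,Z_t)\in R^k\times R^m$, in which $X_t$ is the estimate of $\theta$. It forms finitely many signals

$$y^{(l)}_t=y_t\Big(X_t+D_l(t)Z_t+\sum_{j<l}D_{lj}(t)y^{(j)}_t+d_l(t)\Big)\tag{2}$$

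and obeys

$$dU_t/dt=C(t)Z_t+\sum_l B_l(t)y^{(l)}_t+b(t).\tag{3}$$

The initial state and the coefficients are nonrandom. The coefficients are measurable and bounded on bounded intervals, and are otherwise arbitrary. We also allow $Z$ to be reset to zero at prescribed times, finitely many in any bounded interval.

Apart from its limiter, which confines $X_t$ to a box, the procedure of [7] is a circuit with $m=0$. Averaging is a circuit with $m=k$, in which $X$ is the average and $X+Z$ the point being averaged. Momentum methods also have $m=k$.

Put $\xi_t=\nabla Y_t(\theta)$ and

$$H=\nabla^2M(\theta),\qquad S=\int_{-\infty}^{\infty}E\{\xi_0\xi_\rho'\}\,d\rho.\tag{4}$$

The classical efficient covariance is $H^{-1}SH^{-1}/t$. When $S\ne0$ we accordingly define the *loss factor* of a circuit on a problem by

$$\Lambda=\limsup_{t\to\infty}\frac{2t\,E\{M(X_t)-M(\theta)\}}{\operatorname{tr}(H^{-1}S)}.\tag{5}$$

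The lower bounds use pulse trains with a random phase, as does the example in [7]. Let $\mu$ be a law of bounded support on $R^k$ for which $H_\mu=\int FF'\,d\mu$ is nonsingular. Let the $F_i$ have law $\mu$, let the $\eta_i$ be symmetric signs, and let $\phi$ be uniform on $[0,1)$, all independent. The *pulse problem with input law $\mu$* is

$$Y_t(x)=\tfrac12[F_i'(x-\theta)-\eta_i]^2,\qquad i-1-\phi\le t<i-\phi.\tag{6}$$

We call this interval slot $i$. For this problem $H=S=H_\mu$. We write $\mu^p=(1-p)\delta_0+p\mu$ for the law of an input which is present with probability $p$.

## 3. Efficiency theorems

Our assumptions are these.

(i) $Y_t(x)=\sum_{j=1}^N g_j(x)V_{j,t}$, where the $V_j$ are jointly stationary, bounded, right continuous and adapted to a filtration $\mathcal F_t$. The $g_j$ are of class $C^3$ on $R^k$, with bounded second derivatives and with third derivatives $O(1/(1+\|x\|))$.

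(ii) $\nabla^2M(x)\ge K_0I$ for all $x$ and some $K_0>0$.

(iii) $|E\{V_{j,t+\rho}\mid\mathcal F_t\}-E\{V_{j,0}\}|\le\psi(\rho)$ with probability one, where $\psi$ is integrable on $[0,\infty)$.

**THEOREM 1.** *For $1\le m\le k$ there is a circuit with $m$ extra integrators, depending only on $k$ and $m$, for which Conditions* (i)–(iii) *imply*

$$\lim_{t\to\infty}tE\{(X_t-\theta)(X_t-\theta)'\}=H^{-1}S_mH^{-1},\qquad S_m=\frac km\,[\lambda S+(1-\lambda)\operatorname{diag}S].\tag{7}$$

*Here $\lambda=(m-1)/(k-1)$, with $\lambda=1$ when $k=1$. If $S\neq0$, then $\Lambda=\operatorname{tr}(H^{-1}S_m)/\operatorname{tr}(H^{-1}S)$. In particular $\Lambda=k/m$ when $H$ is diagonal, and $\Lambda=1$ when $m=k$.*

**THEOREM 2.** *Let $\mu$ be an input law with $H_\mu=I$, and let $0<R<\max(1,k/m)$, where $k/0=\infty$. There is a $p>0$ such that every circuit with $m$ extra integrators has $\Lambda>R$ on some pulse problem with input law $\mu$ or $\mu^p$.*

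**THEOREM 3.** *If $m<k$ and $R<\infty$, every circuit with $m$ extra integrators has $\Lambda>R$ on some pulse problem.*

Pulse problems satisfy (i)–(iii), with $\psi(\rho)=0$ for $\rho>1$, and integrators beyond $2k$ may be left idle. The three theorems therefore give the table of Section 1.

The hypotheses call for some comment. Conditions (i) and (ii) are stronger than their counterparts in [7], and are imposed on all of $R^k$ because we have no limiter. Condition (iii) is an almost sure form of the prediction condition of [7]. It holds with $\psi(\rho)=O(\rho^{-2})$ for bounded, finitely dependent noise passed through a filter with bounded impulse response $O(\tau^{-3})$.

Some restriction on the circuits is unavoidable, since one real number can encode several. We make no claim about circuits with limiters, or with gains computed from stored data. The lower bounds also use the requirement that the estimate be good at all large times, rather than at one time announced in advance.

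**Proof of Theorem 1.** The circuit measures $m$ components of the gradient at a time. It then uses the process itself to multiply each stored number by a function of the Hessian. The use of Weierstrass approximation to make a fixed control produce a prescribed function of an unknown parameter is familiar from ensemble control [4].

*Construction.* The linear combinations of the functions $\exp\langle\Theta,A\rangle$ of a symmetric matrix $A$ form an algebra which contains the constants and separates points. By the Stone-Weierstrass theorem there are matrix functions

$$G_n(A)=\sum_{q=1}^{q_n}\Gamma_{n,q}\exp\langle\Theta_{n,q},A\rangle\tag{8}$$

such that $AG_n(A)\to I$ uniformly on compact sets of positive definite matrices. By repeating each member of the sequence often enough, we may suppose that for large $n$ the number $q_n$ and the entries of all $\Gamma_{n,q}$ and $\Theta_{n,q}$ are at most $(\log n)^{1/3}$ in magnitude. Put $\Theta_{n,0}=0$.

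Let
$$t_n=n^3,\qquad \tau_n=t_{n+1}-t_n,\qquad \epsilon_n=\tau_n/t_{n+1},\qquad n_0=\binom km.$$
The circuit is idle before $t_1$. On the $n$th *sweep* $[t_n,t_{n+1})$ take $c=n^{-2}$. Divide the sweep into $n_0$ equal parts, one for each $m$-element subset $\mathcal J$ of $\{1,\dots,k\}$.

At the start of a part, reset $Z$ and label its components $Z_j$, $j\in\mathcal J$. During the first fraction $1-1/\log(n+2)$ of the part, hold $X$ fixed and let $Z_j$ accumulate the time average $z_j$ of $y_{j,t}(X)$.

Divide the rest of the part equally among the following operations, and let $\sigma$ be their common duration. For each $j\in\mathcal J$, and for $q=1,\dots,q_n$ in turn, run

$$\frac{dZ_j}{dt}=\frac{(\Theta_{n,q}-\Theta_{n,q-1})_{il}}{\sigma c}\,[y_{i,t}(X+cZ_je_l)-y_{i,t}(X)]\tag{9}$$

once for each pair $(i,l)$, and then run

$$\frac{dX}{dt}=-\frac{k\epsilon_n}{mn_0\sigma}\,\Gamma_{n,q}e_jZ_j.\tag{10}$$

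All other variables are held fixed during each operation. This is a circuit of the form (2)–(3).

*One sweep.* In what follows $K$ and the order symbols stand for nonrandom bounds which may depend on the problem, and $n$ is large. Write
$$x=X_{t_n},\qquad W_n=\nabla M(x),\qquad H_n=\nabla^2M(x).$$
By (i) and (ii), $\|W_n\|$ and $\|x-\theta\|$ are comparable, and $H_n$ lies in a fixed compact set of positive definite matrices.

Let $\omega$ be the largest magnitude of the time average of any $V_j-E\{V_j\}$ over any measuring or operating interval of the sweep. It is bounded. Consider the integral of $V_j-E\{V_j\}$ over $[s,s+u]$, with $u\ge1$. By (iii), its conditional expectations given $\mathcal F_s,\mathcal F_{s+1},\dots$ form a martingale with bounded initial value and bounded increments. Its fourth moment given $\mathcal F_s$ is therefore at most $Ku^2$. A sweep has $n^{o(1)}$ intervals, each of length at least $n^{2-o(1)}$, so

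$$E\{\omega^4\mid\mathcal F_{t_n}\}\le n^{-4+o(1)}.\tag{11}$$

The bracket in (9) equals $cZ_j$ times an average of $\partial_i\partial_lY_t$ over points within $c+c|Z_j|$ of $X$. This average is bounded. Hence, once the measurement is complete, $Z_j$ is always $z_j$ times the exponential of a quantity which is $O((\log n)^{2/3})$. In particular $|Z_j|\le n^{o(1)}|z_j|$.

Let $\varrho$ be the maximum of $\|X_t-x\|$ over the sweep, and let $\bar\xi_{\mathcal J}$ be the average of $\xi_t$ over the measuring interval of $\mathcal J$. By (i),

$$z_j=e_j'(W_n+\bar\xi_{\mathcal J})+O(\omega\|W_n\|+\varrho+n^{-2}),\qquad \bar\xi_{\mathcal J}=O(\omega).\tag{12}$$

By (10), $\varrho\le n^{-1+o(1)}\max|z_j|$, the maximum being over the whole sweep. With $\beta_n=\|W_n\|+\omega+n^{-1}$, these bounds give

$$\max|z_j|\le K\beta_n,\qquad \varrho\le n^{-1+o(1)}\beta_n.\tag{13}$$

Since $\beta_n\le K(1+\|x\|)$, all points used in the sweep lie within $n^{-1+o(1)}(1+\|x\|)$ of $x$. By the bound on third derivatives, the second derivatives of the $g_j$ vary by at most $n^{-1+o(1)}$ on this ball. Thus during (10)

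$$Z_j=z_j\big[\exp\langle\Theta_{n,q},H_n\rangle+O\big(n^{o(1)}(\omega+n^{-1})\big)\big].$$

Let $\Pi_{\mathcal J}$ be the projection on the coordinates in $\mathcal J$, so that $\sum\Pi_{\mathcal J}=(mn_0/k)I$. Put
$$\zeta_n=\frac{k}{mn_0}\sum_{\mathcal J}\Pi_{\mathcal J}\bar\xi_{\mathcal J}.$$
Sum the displacements (10), use (12) and (13), and note that $W_{n+1}-W_n=H_n(X_{t_{n+1}}-x)+O(n^{-1+o(1)}\varrho)$. The result is

$$W_{n+1}=W_n-\epsilon_n(I+\Delta_n)(W_n+\zeta_n)+\epsilon_n\,O\big(n^{o(1)}(\omega+n^{-1})\beta_n\big).\tag{14}$$

Here $\Delta_n=H_nG_n(H_n)-I$ is $\mathcal F_{t_n}$-measurable and tends to zero uniformly.

*Summation.* Denote the root mean square norm by $\|\cdot\|_2$. By (11), the $O$-term in (14) has norm at most $n^{-1+o(1)}\|W_n\|_2+n^{-2+o(1)}$. By (iii), $E\{\zeta_n\mid\mathcal F_{t_n}\}=O(n^{-2})$. Let $\tilde\zeta_n=\zeta_n-E\{\zeta_n\mid\mathcal F_{t_n}\}$, a martingale difference. Multiplying (14) by $t_{n+1}$ and recalling that $t_n^{-1/2}=n^{-3/2}$, we obtain

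$$t_{n+1}W_{n+1}=t_nW_n-\tau_n(I+\Delta_n)\tilde\zeta_n+\tau_nR_n,\qquad \|R_n\|_2\le o(1)\big(\|W_n\|_2+t_n^{-1/2}\big).\tag{15}$$

The covariance function of $\xi$ is integrable. Hence $\tau_nE\{\bar\xi_{\mathcal J}\bar\xi_{\mathcal J}'\}\to n_0S$, while the corresponding limit for two different subsets is zero. Consequently

$$\tau_nE\{\tilde\zeta_n\tilde\zeta_n'\}\to\frac{k^2}{m^2n_0}\sum_{\mathcal J}\Pi_{\mathcal J}S\Pi_{\mathcal J}=S_m.$$

The covariance matrix of $t_n^{-1/2}\sum_{i<n}\tau_i\tilde\zeta_i$ therefore tends to $S_m$. Its fourth moments are bounded, by Burkholder's inequality and the bound $E\|\tilde\zeta_i\|^4\le K\tau_i^{-2}$. The martingale $\sum_{i<n}\tau_i\Delta_i\tilde\zeta_i$ has norm $o(t_n^{1/2})$.

Put $u_n=t_n^{1/2}\|W_n\|_2$, which is finite because (3) has linear growth. We have $\sum_{i<n}\tau_it_i^{-1/2}=O(t_n^{1/2})$. Summing (15) from a sufficiently large index thus gives $u_n\le K+\frac12\max_{i<n}u_i$, so $u_n$ is bounded. Then $\sum_{i<n}\tau_iR_i$ has norm $o(t_n^{1/2})$.

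It follows that $t_nE\{W_nW_n'\}\to S_m$ and that $t_n\|W_n\|^2$ is uniformly integrable. By (11) and (13), $\|\varrho\|_2=o(t_n^{-1/2})$, so both statements extend to $W=\nabla M(X_t)$ for all large $t$. Finally,

$$X_t-\theta=H^{-1}W+O\big(\min(\|W\|,\|W\|^2)\big),$$
$$M(X_t)-M(\theta)=\tfrac12W'H^{-1}W+O\big(\min(\|W\|^2,\|W\|^3)\big).$$

Uniform integrability disposes of the remainders, and Theorem 1 follows. ∎

The lower bounds rest on the following observation. If a circuit does well when the input is always present, the $k$ integrators which carry its estimate must have gains of order $1/t$. When the input is rare these gains accomplish almost nothing. The information must then pass through the other $m$ integrators, which respond to only $m$ functions of the input.

To make this precise, let $\theta$ be uniform on $\{-1,1\}^k$ and independent of everything else. For the pulse problem with input law $\mu$, and for integers $T$, put

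$$b_T(\mu)=E\|X_T-\theta\|^2,\qquad b_T(\mu,v)=E\{[v'(X_T-\theta)]^2\}.$$

Let $\ell_w(F)=w'F$. The norm and inner product of $L^2(\mu)$ carry the subscript $\mu$, and $\Pi_{\mathcal E,\mu}$ is the orthogonal projection of $L^2(\mu)$ on a space of functions $\mathcal E$.

**LEMMA 1.** *Given $k$, $K\ge1$ and $0<\delta<1$, there is a $p\in(0,1)$ with the following property. Let $\mu_0$ be an input law supported in $\{\|F\|\le K\}$, and let a circuit with $m$ extra integrators satisfy $\limsup Tb_T(\mu_0)\le K$. Then for every large $T$ there is a random space $\mathcal E_T$ of bounded Borel functions, of dimension at most $m$, such that*

$$pT\,b_T(\mu^p,v)\,\big[E\|\Pi_{\mathcal E_T,\mu}\ell_w\|_\mu^2+\delta\big]\ge1-\delta\tag{16}$$

*for all $\mu$, $v$, $w$ satisfying*

$$\mu\le K\mu_0,\quad pTb_T(\mu^p)\le K,\quad \|v\|,\|w\|\le K,\quad v'w=\|\ell_w\|_\mu=1.\tag{17}$$

**Proof.** Let $J$ be the $(k+m)\times k$ matrix with $Jx=(x,0)$. On slot $i$ we have exactly $y_t(x)=F_iF_i'(x-\theta)-F_i\eta_i$. Over that slot the centered state $\tilde U=U-J\theta$ therefore undergoes an affine map

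$$\tilde U\mapsto P_i\tilde U+Q_i\eta_i+r_i.\tag{18}$$

The coefficients are bounded Borel functions of $(\phi,F_i)$ on $\{\|F_i\|\le K\}$. They depend neither on $\theta$ nor on the input law, and (18) is valid for all real $\eta_i$. If we add a vector $x$ to $X$ and $F_i'x$ to $\eta_i$, no signal changes. Hence

$$P_iJ+Q_iF_i'=J.\tag{19}$$

The same holds over any part of a slot. Slot 1 is understood to start at time 0, and slot $T+1$ to stop at time $T$.

*A bound on the gains.* Let $E_0$ denote integration with respect to $\mu_0$, with $\phi$ fixed. For $\varepsilon>0$ define

$$\Sigma_0=JJ'+\varepsilon I,\qquad \Sigma_i=E_0\{P_i\Sigma_{i-1}P_i'+Q_iQ_i'\}+\varepsilon I,$$

and put $N_i=\Sigma_i^{-1}J$ and $\mathcal I_i=J'N_i$. These matrices are functions of $\phi$. With $\varepsilon=0$, the matrix $\Sigma_i$ would be the covariance of $\tilde U$ after slot $i$ given $\phi$ and the inputs, averaged over the inputs.

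For every matrix $N$ we have $2\langle N,J\rangle-\langle N,\Sigma_iN\rangle\le\operatorname{tr}\mathcal I_i$, with equality at $N_i$. Use the equality at index $i$, substitute (19), and use the inequality at index $i-1$ with $N=P_i'N_i$. This gives

$$\operatorname{tr}\mathcal I_i\le\operatorname{tr}\mathcal I_{i-1}+E_0\{2F'N_i'Q_i-\|N_i'Q_i\|^2\}\le\operatorname{tr}\mathcal I_{i-1}+2K^2-\tfrac12E_0\|N_i'Q_i\|^2.$$

Since $\operatorname{tr}\mathcal I_0\le k$,

$$\sum_{i=1}^TE_0\|N_i'Q_i\|^2\le(2k+4K^2)T.\tag{20}$$

Next we bound $\mathcal I_i$ from below. Let $P$ and $Q$ be the coefficients for the stretch from the end of slot $i$ to the integer time $i$, which lies in slot $i+1$. For a unit vector $x$ put $u=P'Jx$ and $a=Q'Jx$. By (19), $1=u'Jx+aF'x$. The Schwarz inequality then gives

$$1\le E_0\{u'\Sigma_iu+a^2\}\,(x'\mathcal I_ix+K^2).$$

For $\varepsilon=0$ the first factor is at most $E\{\|X_i-\theta\|^2\mid\phi\}$, computed under $\mu_0$. Fix $\varepsilon$, depending on $T$, so small that this factor is increased by at most $1/T$ for all $i\le T$ and all $\phi$. Then

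$$\big(E\{\|X_i-\theta\|^2\mid\phi\}+1/T\big)\big(\lambda_{\min}(\mathcal I_i)+K^2\big)\ge1.\tag{21}$$

Let $\gamma=\delta^2/(72K)$. Call $i\le T$ *good* if $\lambda_{\min}(\mathcal I_i)\ge\gamma T$. Call the other indices, including $T+1$, *bad*. If $i\le T$ is bad and $T\ge K^2/\gamma$, the conditional expectation in (21) is at least $1/(4\gamma T)$. For $i\ge\delta T/3$ and large $T$ its mean is at most $2K/i$. By Markov's inequality such an $i$ is bad with probability at most $24\gamma K/\delta=\delta/3$. For large $T$ the expected number of bad indices is thus at most $\delta T$.

For $i\le T$ put $A_i(F)=\mathcal I_i^{-1}N_i'Q_i(F)$. If $\mu\le K\mu_0$, then (20) gives, for every $\phi$,

$$\sum_{i\text{ good}}\|A_i\|_\mu\le K_1,\qquad K_1=\gamma^{-1}[K(2k+4K^2)]^{1/2}.\tag{22}$$

The vector $Q_i(F)-JA_i(F)$ lies in the kernel of $N_i'$, which has dimension $m$. Its components, as functions of $F$, therefore span a space $\mathcal E^{(i)}$ of dimension at most $m$. Let $\mathcal E_T$ be $\mathcal E^{(i)}$ with $\phi$ random and $i$ uniform on $\{1,\dots,T\}$. It does not depend on $\mu$, $v$ or $w$.

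*The rare input.* Now let the input law be $\mu^p$, and assume (17). Put $L_i=J'P_{T+1}\cdots P_{i+1}$, with $L_{T+1}=J'$. By (18), $X_T-\theta$ equals $-L_0J\theta+\sum L_iQ_i\eta_i$ plus a function of $\phi$ and the inputs. Hence

$$b_T(\mu^p)\ge E\|L_0J\|^2+\sum_iE\|L_iQ_i\|^2,\qquad b_T(\mu^p,v)\ge p\sum_iE\|\kappa_i\|_\mu^2,\tag{23}$$

where $\kappa_i(F)=v'L_iQ_i(F)$. We have used the independence of $L_i$ and $F_i$ given $\phi$. By (19),

$$L_iJ=I-\sum_{j>i}L_jQ_jF_j'.\tag{24}$$

The Schwarz inequality, (23) and (17) now give

$$E\max_i\|L_iJ\|\le k^{1/2}+[b_T(\mu^p)(T+1)pK^2]^{1/2}\le K_2,\qquad K_2=k^{1/2}+(2K^3)^{1/2}.$$

Take $i=0$ in (24), multiply by $v'$ and $w$, and take expectations:

$$1=E\{v'L_0Jw\}+p\sum_{i=1}^{T+1}E\langle\kappa_i,\ell_w\rangle_\mu.$$

For bad $i$ we use $\langle\kappa_i,\ell_w\rangle_\mu\le\|\kappa_i\|_\mu$. For good $i$ we note that $\kappa_i-v'L_iJA_i$ belongs to $\mathcal E^{(i)}$. Splitting $\ell_w$ into its projection on that space and the remainder, we find

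$$\langle\kappa_i,\ell_w\rangle_\mu\le\|\kappa_i\|_\mu\|\Pi_{\mathcal E^{(i)},\mu}\ell_w\|_\mu+K\|L_iJ\|\,\|A_i\|_\mu.$$

Sum these bounds and apply (22), (23) and the Schwarz inequality:

$$1\le K^2\Big(\frac K{pT}\Big)^{1/2}+pKK_1K_2+\Big(pT\,b_T(\mu^p,v)\big[E\|\Pi_{\mathcal E_T,\mu}\ell_w\|_\mu^2+\delta\big]\Big)^{1/2}.$$

Choose $p=\delta/(4KK_1K_2)$. For large $T$ the first two terms total at most $\delta/2$, and (16) follows. ∎

**Proof of Theorem 2.** Let $m_0=\min(m,k)$, and choose $\delta$ so that $(1-\delta)k/(m_0+k\delta)>R$. Take $K>\max(1,kR)$ large enough to bound the support of $\mu$, and take $p$ from Lemma 1. Suppose that $\Lambda\le R$ for both input laws and all $\theta\in\{-1,1\}^k$. Then $Tb_T(\mu)$ and $pTb_T(\mu^p)$ have upper limits at most $kR$.

Apply the lemma with $\mu_0=\mu$ and $v=w=e_j$. The functions $\ell_{e_j}$ are orthonormal, so the numbers $\pi_j=E\|\Pi_{\mathcal E_T,\mu}\ell_{e_j}\|_\mu^2$ have sum at most $m_0$. For large $T$,

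$$pTb_T(\mu^p)\ge\sum_{j=1}^k\frac{1-\delta}{\pi_j+\delta}\ge\frac{(1-\delta)k^2}{m_0+k\delta}.$$

The right side is a constant greater than $kR$, which is a contradiction. ∎

For Theorem 3 we need input laws under which $k-1$ given functions nearly miss some linear function. The given functions need not be linear, since a circuit with rapidly varying gains responds nonlinearly to the input within one slot. Nor have we any bound on their smoothness which is uniform in time. We use thin slabs of random direction and random thickness.

Let $k\ge2$. For $a=(\beta,d)$, with $\beta\in[-1,1]^{k-1}$ and $0<d<1$, let $\mu_a$ be the law of

$$F=(u,\ \beta'u+ds),$$

where $(u,s)$ is uniform on $[-1,1]^{k-1}\times[-1,1]$. For fixed $a$ the variable $s$ is a linear function of $F$, which we denote by $s_a$.

**LEMMA 2.** *Let $\beta$ be uniform on $[-1,1]^{k-1}$, and let $d$ be independent of $\beta$ and uniform on $\{2^{-1},\dots,2^{-n}\}$. Then*

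$$\lim_{n\to\infty}\ \sup_{\mathcal E}\ E\|\Pi_{\mathcal E,\mu_a}s_a\|_{\mu_a}^2=0,$$

*the supremum being over all spaces of bounded Borel functions of dimension at most $k-1$.*

**Proof.** Given $a$, let $f_0,f_1,\dots$ be independent with law $\mu_a$, and write $f_j=(u_j,\beta'u_j+ds_j)$.

*One function, chosen after seeing $k-2$ points.* We first show that there are numbers $\varepsilon_n\to0$ such that

$$E\Big|\int g(f;f_1,\dots,f_r)\,s_a(f)\,\mu_a(df)\Big|\le\varepsilon_n\tag{25}$$

for $0\le r\le k-2$ and all complex Borel functions $g$ with $|g|\le1$.

Move the integration over the first $k-1$ coordinates $u_0$ of $f$ outside the modulus, and fix $u_0,\dots,u_r$. These vectors are almost surely linearly independent, since $r+1\le k-1$. The vector $(\beta'u_0,\dots,\beta'u_r)$ then has a bounded density $\rho$. Regard $g$ as a function of the last coordinates $z_0,\dots,z_r$ of its arguments, and set it to zero outside $[-k,k]^{r+1}$. Put

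$$g_d(z)=\frac12\int_{-1}^1g(z_0+d\sigma,z_1,\dots,z_r)\,\sigma\,\mathrm d\sigma.$$

For fixed $d$ the quantity to be estimated is

$$E\,|g_d(\beta'u_0,\beta'u_1+ds_1,\dots,\beta'u_r+ds_r)|\le\|\rho\|_{L^2}\|g_d\|_{L^2}+\omega_\rho(d).$$

Here $\omega_\rho(d)$ is the greatest $L^1$ distance between $\rho$ and a translate of $\rho$ by at most $d$ in each coordinate. It tends to zero with $d$.

The map $g\mapsto g_d$ is a Fourier multiplier in $z_0$, whose modulus at frequency $\nu$ is at most $2\min(|d\nu|,|d\nu|^{-1})$. Plancherel's theorem gives the Littlewood-Paley bound $\sum_j\|g_{2^{-j}}\|_{L^2}^2\le C_k^2$, with $C_k$ depending only on $k$. The average over $d$ is therefore at most

$$\min\Big\{1,\ C_k\|\rho\|_{L^2}\,n^{-1/2}+n^{-1}\sum_{j\le n}\omega_\rho(2^{-j})\Big\}.$$

This bound does not involve $g$, and it tends to zero. Dominated convergence in $u_0,\dots,u_r$ proves (25).

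*Reduction to such functions.* Put $m=k-1$, and let $\mathcal E$ be spanned by the components of $q:R^k\to R^m$. Let $g=\Pi_{\mathcal E,\mu_a}s_a$. This is a linear combination of the components of $q$, with coefficients measurable in $a$, and $\|g\|_{\mu_a}\le1$. We must bound $E\{g(f_0)s_a(f_0)\}$.

Fix an integer $N$. A *maximal basis* of a sample is a set of indices whose vectors $q(f_j)$ form a basis for the span of all the sample's vectors, and have the greatest volume among such bases. Call an index *essential* if it belongs to every maximal basis of $f_0,\dots,f_N$. There are at most $m$ essential indices. Bases of maximal volume are a classical device of Auerbach, and the counting of essential indices is the usual leave-one-out argument; see [1].

Let $\mathcal B$ be the first maximal basis of $f_1,\dots,f_N$ in some fixed order. If $0$ is not essential, $\mathcal B$ is also maximal for $f_0,\dots,f_N$. By Cramer's rule we then have

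$$q(f_0)=\sum_{j\in\mathcal B}\alpha_jq(f_j),\qquad|\alpha_j|\le1.\tag{26}$$

For $\mathcal C\subset\{1,\dots,N\}$ with $|\mathcal C|\le m-1$, and for $l\le m$, let $h_{\mathcal C,l}(f)$ be the $l$th coordinate of the component of $q(f)$ orthogonal to $\{q(f_i):i\in\mathcal C\}$. There are at most $m(N+1)^{m-1}$ such functions, and each depends on at most $k-2$ sample points.

For $j\in\mathcal B$ take $h=h_{\mathcal B\setminus\{j\},l}$, with the first $l$ for which $h(f_j)\ne0$, and define $\alpha_j(f)=h(f)/h(f_j)$. When (26) holds, its coefficients are the numbers $\alpha_j(f_0)$.

The divisor $h(f_j)$ depends on one more sample point, which (25) does not allow. We remove it as follows. Let $\chi(y)=y$ for $|y|\le1$ and $\chi(y)=1/y$ otherwise. The characteristic function of the Cauchy law gives

$$\chi(y)=\int_{-\infty}^\infty\operatorname{sgn}(y)|y|^{i\tau}\frac{d\tau}{\pi(1+\tau^2)},$$

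the integrand being zero at $y=0$. A constant factor in $y$ changes only the phase of the integrand. Hence, simultaneously for all real $c$,

$$|\langle\chi(ch),s_a\rangle_{\mu_a}|\le\Delta_h,\qquad \Delta_h=\int\big|\langle\operatorname{sgn}(h)|h|^{i\tau},s_a\rangle_{\mu_a}\big|\frac{d\tau}{\pi(1+\tau^2)}.$$

We have $\Delta_h\le1$, and by (25), $E\Delta_h\le\varepsilon_n$ for each $h=h_{\mathcal C,l}$.

Now put

$$\tilde g(f)=\sum_{j\in\mathcal B}g(f_j)\chi(\alpha_j(f)),\qquad G=\Big(m\sum_{j=0}^Ng(f_j)^2\Big)^{1/2}.$$

Both $|g(f_0)|$ and $\sum_{j\in\mathcal B}|g(f_j)|$ are at most $G$, and $EG^2\le m(N+1)$. By (26), $\tilde g(f_0)=g(f_0)$ unless $0$ is essential. Since $G$ is symmetric in the sample,

$$E|g(f_0)-\tilde g(f_0)|\le2E\{G;\ 0\text{ essential}\}\le\frac{2m}{N+1}EG\le\frac{2m^{3/2}}{(N+1)^{1/2}}.$$

The function $\tilde g$ does not depend on $f_0$, so

$$E\{\tilde g(f_0)s_a(f_0)\}=E\langle\tilde g,s_a\rangle_{\mu_a}\le E\{G\max_h\Delta_h\}\le m(N+1)^{m/2}\varepsilon_n^{1/2}.$$

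Neither bound depends on $\mathcal E$. Letting first $n$ and then $N$ tend to infinity proves the lemma. ∎

**Proof of Theorem 3.** The case $k=1$ is contained in Theorem 2. Let $k\ge2$, and suppose that $\Lambda\le R$ on all pulse problems, where we may take $R\ge1$. Choose $\delta$ with $(1-\delta)/(kR)>2\delta$.

Define $w_a$ by $\ell_{w_a}=3^{1/2}s_a$, and put $v_a=H_{\mu_a}w_a$. Then
$$v_a'w_a=\|\ell_{w_a}\|_{\mu_a}^2=1,\qquad (v_a'x)^2\le x'H_{\mu_a}x\quad\text{for all }x.$$
By Lemma 2 we can fix $n$ so that

$$E\|\Pi_{\mathcal E,\mu_a}\ell_{w_a}\|_{\mu_a}^2\le\delta\tag{27}$$

for every $\mathcal E$ of dimension at most $k-1$, the expectation being over $a$.

Let $\mu_0$ be uniform on $[-1,1]^{k-1}\times[-k,k]$, so that $\mu_a\le k2^n\mu_0$. As $a$ ranges over a compact set, $v_a$ and $w_a$ are bounded. For the same reason the eigenvalues of $H_{\mu_0}$ and of all the $H_{\mu_a}$ exceed some $\lambda_0>0$. Take $K>kR/\lambda_0$ larger than $k2^n$, than the norms of the $v_a$ and $w_a$, and than $\|F\|$ on the support of $\mu_0$. Take $p$ from Lemma 1.

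The supposition $\Lambda\le R$ gives $\limsup Tb_T(\mu_0)<K$. For each $a$ it also gives

$$\limsup pTb_T(\mu_a^p)<K,\qquad\limsup pTb_T(\mu_a^p,v_a)\le kR.$$

Lemma 1 now shows that for each $a$

$$\liminf_{T\to\infty}E\|\Pi_{\mathcal E_T,\mu_a}\ell_{w_a}\|_{\mu_a}^2\ge\frac{1-\delta}{kR}-\delta>\delta,$$

the expectation this time being over $\mathcal E_T$. The space $\mathcal E_T$ does not depend on $a$, and its dimension is at most $m\le k-1$. Averaging over $a$ and applying Fatou's lemma contradicts (27). ∎

## 4. An application of the theorems

In the filter problem of [7] a desired signal $D_t$ is estimated by $x'F_t$, where the components of $F_t$ are the outputs of $k$ fixed networks. With squared error,

$$Y_t(x)=\tfrac12(D_t-x'F_t)^2.$$

Conditions (i)–(iii) hold under the following restrictions.

(a) $D_t$ and $F_t$ are jointly stationary, bounded and right continuous.

(b) $H=E\{F_tF_t'\}$ is nonsingular.

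(c) The squares and pairwise products of $D_t$ and the components of $F_t$ satisfy (iii).

Every pulse problem is of this form, so the table of Section 1 remains exact for filters alone. Its first row is the case of networks with orthogonal outputs of unknown power.

The passage from the first row to the second can be seen in (7). Suppose that $S$ is a positive multiple of $H$, as it is for pulse problems. Let $\rho_i$ be the uncentered multiple correlation of the $i$th output with the others. Since $H_{ii}(H^{-1})_{ii}=1/(1-\rho_i^2)$, the circuit of Theorem 1 has

$$\Lambda=\frac km\Big[\lambda+\frac{1-\lambda}{k}\sum_{i=1}^k\frac1{1-\rho_i^2}\Big].\tag{28}$$

This is finite under (b), but for $m<k$ it is unbounded as the outputs become collinear. By Theorem 3, no other design with the same number of integrators has a bounded loss factor. The circuit of Theorem 1 serves to establish the limit, and we have not tried to make its transient short.

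The lower bounds have two further consequences. First, knowledge of a lower bound on the curvature, which is assumed in [7], does not improve them. The families of problems used above were chosen without reference to the circuit. Multiplying $Y$ by a constant leaves (5) unchanged and can be absorbed in the coefficients of (2)–(3). Each family may therefore be scaled so that all its members satisfy (ii) with $K_0=1$.

Second, sampling does not improve them. The proofs use the circuit only through (18) and (19). Taking $\phi=0$, they apply to any discrete recursion of that form on $k+m$ numbers, even if its coefficients are arbitrary locally bounded Borel functions of the current input. Among such recursions for linear regression with independent observations, none which stores fewer than $2k$ numbers stays within a constant factor of the efficient risk, at all large times, for every input law of bounded support.
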